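\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\def\md{\mathbf{d}}
\def\my{\mathbf{y}}
\def\E{\mathcal{E}}
\def\e{\epsilon}
\def\ab{($\epsilon$,\,$\delta$)}
\def\R{\mathbb{R}}
\def\Ex{\mathbb{E}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\vol}{vol}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title{The Optimal Error of Differentially Private Sanitisation in Compact Metric Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the least worst-case expected error per row with which a database over a compact metric space $D$ can be released under {\ab}-differential privacy. Holohan, Leith and Mason bounded this error from below in terms of the diameter of $D$ and, for finite $D$, its size and minimum distance. We give a lower bound that is asymptotically exact for every $D$. If $\Gamma$ is the value of an explicit variational problem that solves the case $\delta=0$, then the optimal error lies between $(1-\delta)\Gamma/(1+20\Gamma/\diam(D))$ and $(1-\delta)\Gamma$, for all $\e\ge0$, all $\delta<1$ and any number of rows. The ratio of the two sides tends to $1$ as $\e\to\infty$, and the order of the correction term cannot be improved. We use this result to find the leading constant of the error for every compact set of positive volume in a finite-dimensional normed space. Finally, when the errors of the rows are combined by an arbitrary symmetric norm, we determine the optimal error up to absolute constants from the covering numbers of $D$.
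\end{abstract}

\section{Introduction}

\subsection{Background}

An organisation that holds personal records often wishes to publish them without knowing which analyses will later be run. The records may be measurements, locations, lists of preferences or entire time series. One option is to release a randomised copy of the database, called a sanitisation, which satisfies differential privacy \cite{Dwork}. Anything computed from the copy is then private as well. The value of the copy depends on how far the released records are from the true ones, so it is natural to ask how small this distance can be made.

Holohan, Leith and Mason \cite{HLM} posed this question for records in an arbitrary compact metric space $D$. They proved that applying a private mechanism independently to each row gives a private sanitisation, and they obtained two lower bounds for the maximal expected error $\E$ of the one-row mechanism (Theorems 6 and 7 of the arXiv version):
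\begin{equation}\label{eq:HLM}
\E\ge(1-\delta)\frac{\diam(D)}{2(1+e^\e)},\qquad
\E\ge(1-\delta)\frac{\kappa m}{m+e^\e}.
\end{equation}
In the second bound, $D$ has $m+1$ points at mutual distance at least $\kappa$, and the outputs lie in $D$. That bound is attained for the discrete metric. For most other spaces, neither bound captures the geometry. On a class of Lipschitz functions, for instance, the first is of order $e^{-\e}$ for large $\e$, while we shall see that the optimal error is of order $1/\e$.

Much of the later work on optimal mechanisms concerns particular spaces. Hamming error on finite sets is studied in \cite{HLMcat,WYZ,KSS}. Staircase noise is the optimal additive noise on the line, with error of order $e^{-\e/2}$ for large $\e$ \cite{GV}. Randomised response on bins is optimal for real values with a known prior \cite{Ghazi}, and piecewise mechanisms on intervals and circles are optimised in \cite{ZMH}. For pure privacy ($\delta=0$) there is also a general structural theory. Extremal mechanisms on finite sets are described in \cite{KOV}, and the use of symmetry is developed in \cite{NPL}. Closest to our setting, Takakura, Liew and Hasegawa \cite{TLH} reduce the design of pure locally private samplers with Wasserstein error to the choice of a base measure. Packing numbers are used in \cite{BSV} to describe optimal accuracy under metric privacy, a different requirement in which protection weakens with distance.

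The structural theory depends on all output distributions lying between one measure $\mu$ and $e^\e\mu$. This property fails when $\delta>0$. General conversions from relaxed to pure local privacy are known \cite{BNS,CSUZZ}, but they require $\delta$ to be small and they multiply $\e$ by a constant, which for numerical data changes even the exponential rate of the error. The simplest way to use $\delta$ is to publish the data unaltered with probability $\delta$ and run a pure mechanism otherwise. This is optimal for two-point spaces \cite{KOV}, and it attains the second bound in (\ref{eq:HLM}) for the discrete metric. Our main aim is to find out how much better one can do on a general space.

\subsection{Our Results}
Let $\E^*(\e,\delta)$ be the optimal error per row and let $\Delta=\diam(D)$. We prove the following.
\begin{itemize}
\item For every compact $D$, every $\e\ge0$ and every $0\le\delta<1$,
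\begin{equation}\label{eq:intro}
\frac{(1-\delta)\Gamma}{1+20\Gamma/\Delta}\le\E^*(\e,\delta)\le(1-\delta)\Gamma,
\end{equation}
where $\Gamma=\E^*(\e,0)$ is given by formula (\ref{eq:Gamma}). This is our main result (Theorem~\ref{th:main}). It covers all sanitisations of any number of rows, whether or not they are products. Since $\Gamma\to0$ as $\e\to\infty$, it determines the error up to a factor $1+o(1)$, uniformly in $\delta$, with no regularity assumption on $D$.
\item The upper bound in (\ref{eq:intro}) is not always an equality. For each $\delta\in(0,1)$, a relative correction of order $\Gamma/\Delta$ is needed, even when $\Gamma/\Delta$ is arbitrarily small (Proposition~\ref{pro:sharp}).
\item For compact $D\subset\R^k$ and any norm, $\E^*(\e,\delta)=(1-\delta)(C(D)+o(1))e^{-\e/(k+1)}$, and we give a formula for $C(D)$ (Theorem~\ref{th:Rk}). It follows that on connected spaces the first bound in (\ref{eq:HLM}) can be replaced by $(1-\delta)(c_*-o(1))\Delta e^{-\e/2}$, where $c_*\approx0.600$ is best possible.
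\item If the errors of the rows are combined by any symmetric norm, the optimal error is given, up to absolute constants, by a formula in the covering radii of $D$ (Theorem~\ref{th:norm}).
\end{itemize}
The formula for $\Gamma$ is a form of the known base measure reduction, and we do not claim it as new. The contribution of (\ref{eq:intro}) is the lower bound for $\delta>0$ at the same value of $\e$.

\subsection{Structure of paper}
Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:prod} reduces the problem to one row. Section~\ref{sec:pure} treats pure privacy and derives a dual problem, which is used in Section~\ref{sec:acc} to prove the main theorem. Numerical data are the subject of Section~\ref{sec:num}, and other database metrics that of Section~\ref{sec:norm}. Section~\ref{sec:conc} lists some remaining questions.

\section{Preliminaries}\label{sec:prelim}
We write $t_+=\max\{t,0\}$. All measures are non-negative, and $\mu\le\nu$ means that $\mu(A)\le\nu(A)$ for every measurable $A$. We use Chebyshev's association inequality: $\Ex[f(S)g(S)]\ge\Ex f(S)\,\Ex g(S)$ for a real random variable $S$ and bounded non-increasing functions $f,g$. We also use the following minimax theorem \cite{FGH}.

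\begin{theorem}\label{th:minimax}
Let $L_1,\dots,L_m$ be convex functions from a non-empty convex set to $[0,\infty)$. There is a probability vector $p$ such that $\inf\max_iL_i=\inf\sum_ip_iL_i$.
\end{theorem}

\subsection{Database Model}
Our model is that of \cite{HLM}. Let $(U,\rho)$ be a metric space with its Borel $\sigma$-algebra, and let $D\subseteq U$ be compact with diameter $\Delta>0$. True records lie in $D$ and released records lie in $U$. Taking $U=D$ forces the released records to lie in $D$ too. We fix $u,v\in D$ with $\rho(u,v)=\Delta$. Every point is at distance at least $\Delta/2$ from one of $u$ and $v$.

We write $B_r(x)=\{y\in U:\rho(x,y)<r\}$. A $\tau$-net is a finite set $T\subseteq D$ such that each point of $D$ is within distance $\tau$ of $T$. Since $D$ is separable, $\rho$ is measurable for the product $\sigma$-algebra on $D\times U$, so Fubini's theorem applies to the integrals below.

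A database is a vector $\md\in D^n$, and $\md\sim\md'$ means that $\md$ and $\md'$ differ in exactly one row. We give $U^n$ the product $\sigma$-algebra and, except in Section~\ref{sec:norm}, the metric
\[
\rho_n(\md,\my)=\frac1n\sum_{i=1}^n\rho(d_i,y_i).
\]

\subsection{Differential Privacy}
Throughout, $\e\ge0$, $0\le\delta<1$ and
\[
K=e^\e.
\]
\begin{definition}
A \emph{sanitisation} is a family $\{P_\md:\md\in D^n\}$ of probability measures on $U^n$. It is \emph{{\ab}-differentially private}, or simply \emph{private}, if
\begin{equation}\label{eq:DP}
P_\md(A)\le KP_{\md'}(A)+\delta
\end{equation}
for all $\md\sim\md'$ and all measurable $A$. It is \emph{pure} if this holds with $\delta=0$. Its \emph{error} is
\[
\E=\sup_{\md\in D^n}\int\rho_n(\md,\my)\,dP_\md(\my).
\]
The infimum of $\E$ over private sanitisations is denoted by $\E_n^*(\e,\delta)$.
\end{definition}

Integrating over level sets extends (\ref{eq:DP}) from indicator functions to all measurable functions with values in $[0,1]$. Mixtures of private sanitisations are private. If we release $\md$ itself with probability $\delta$, and otherwise run a pure sanitisation, then (\ref{eq:DP}) holds. Hence, for any of the metrics on $U^n$ that we consider,
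\begin{equation}\label{eq:mix}
\E^*_n(\e,\delta)\le(1-\delta)\E_n^*(\e,0).
\end{equation}

\section{Product Sanitisations}\label{sec:prod}
The following result is Theorem 5 of \cite{HLM}.

\begin{theorem}\label{th:HLM}
If $\{P_x:x\in D\}$ is a private one-row sanitisation, then the product sanitisation $P_\md=P_{d_1}\otimes\dots\otimes P_{d_n}$ is private with the same parameters.
\end{theorem}

We first check that nothing is gained by treating the rows jointly. The proof is the usual decision-theoretic argument with a product prior. For Hamming error and $\delta=0$, compare \cite{WYZ}.

\begin{proposition}\label{pro:tensor}
For every $n$, we have $\E^*_n(\e,\delta)=\E^*_1(\e,\delta)$.
\end{proposition}
\begin{proof}
Theorem~\ref{th:HLM} gives $\E_n^*\le\E_1^*$. Conversely, let $\{P_\md\}$ be private with finite error $\E$, and let $T$ be a $\tau$-net. Consider the convex set of private one-row families indexed by $T$ that have finite error, and let $L_z$ be the expected error on input $z\in T$. Let $p$ be the probability vector on $T$ given by Theorem~\ref{th:minimax}.

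Given $z\in T$, place $z$ in a uniformly random row $i$, fill the other rows independently according to $p$, apply $P_\md$, and output row $i$ of the result. This family is a mixture of private families, so it is private. If $z$ also has law $p$, then $\md$ has law $p^{\otimes n}$ and is independent of $i$. Thus $\sum_zp_zL_z\le\E$ for this family, and so $\inf\max_zL_z\le\E$. Rounding each input to a nearest point of $T$ extends a private family on $T$ to one on $D$, and adds at most $\tau$ to the error. Hence $\E^*_1\le\E+\tau$. Let $\tau\to0$.
\end{proof}

We write $\E^*(\e,\delta)$ for the common value, and work with one row until Section~\ref{sec:norm}.

\section{Pure Differential Privacy}\label{sec:pure}
With $\mu$ ranging over the finite Borel measures on $U$, define
\begin{equation}\label{eq:Gamma}
\Gamma=\inf_\mu\,\sup_{x\in D}\int_0^\infty\max\bigl\{\mu(U\setminus B_r(x)),\;1-K\mu(B_r(x))\bigr\}\,dr.
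\end{equation}
The next lemma puts the base measure reduction (see \cite{AFT,TLH}) in the form that we need.

\begin{lemma}\label{lem:pure}
Every pure one-row sanitisation satisfies $\mu\le P_x\le K\mu$ for some measure $\mu$ and all $x\in D$. Moreover, $\E^*(\e,0)=\Gamma$.
\end{lemma}
\begin{proof}
Each $P_x$ has a density $f_x$ with respect to $P_u$. Let $f$ be the essential infimum of this family, that is, its greatest lower bound for the $P_u$-almost everywhere order. Each $f_x/K$ is a lower bound for the family, so $f\le f_x\le Kf$ almost everywhere. Take $d\mu=f\,dP_u$. Then $P_x(U\setminus B_r(x))$ is at least the integrand in (\ref{eq:Gamma}), and integrating over $r$ gives $\E\ge\Gamma$.

Conversely, let $\mu$ make the supremum in (\ref{eq:Gamma}) finite. This forces $K\mu(U)\ge1$. If $\mu(U)>1$, put $P_x=\mu/\mu(U)$ for all $x$. Otherwise, let $P_x$ have $\mu$-density $K$, $\theta$ or $1$ according as $\rho(x,y)$ is less than, equal to or greater than $a$. Since $\mu(U)\le1\le K\mu(U)$, we can choose $a\in[0,\infty]$ and $\theta\in[1,K]$, depending on $x$, so that $P_x(U)=1$. In both cases the family is pure, and $P_x(U\setminus B_r(x))$ is at most the integrand in (\ref{eq:Gamma}) for every $r$.
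\end{proof}

It is convenient to replace the maximum in (\ref{eq:Gamma}) by a sum. Put
\begin{equation}\label{eq:F}
F_\mu(x)=\int\rho(x,y)\,d\mu(y)+\int_0^\infty\bigl(1-K\mu(B_r(x))\bigr)_+\,dr,
\qquad\Psi=\inf_\mu\sup_{x\in D}F_\mu(x).
\end{equation}
The second term of $F_\mu$ is a version of the distance to a measure of \cite{CCM}. Giving mass $1/K$ to each point of a $\tau$-net $T$, we see that
\begin{equation}\label{eq:net}
\Gamma\le\Psi\le\tau+|T|\Delta/K.
\end{equation}
In particular, $\Gamma$ and $\Psi$ tend to $0$ as $\e\to\infty$. We next describe the problem dual to $\Psi$.

\begin{definition}
A \emph{certificate} consists of a probability measure $\pi$ on $D$ and a bounded Borel function $a:D\to[0,\infty)$ such that
\begin{equation}\label{eq:cert}
K\int\bigl(a(x)-\rho(x,y)\bigr)_+\,d\pi(x)\le\int\rho(x,y)\,d\pi(x)\qquad\text{for all }y\in U.
\end{equation}
Its \emph{value} is $\int a\,d\pi$. It is \emph{finite} if $\pi$ has finite support.
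\end{definition}

\begin{lemma}\label{lem:dual}
Every certificate has value at most $\Psi$, and the supremum of the values of finite certificates is $\Psi$.
\end{lemma}
\begin{proof}
Restricting the second integral in (\ref{eq:F}) to $[0,a(x)]$ gives
\[
F_\mu(x)\ge a(x)+\int\Bigl[\rho(x,y)-K\bigl(a(x)-\rho(x,y)\bigr)_+\Bigr]\,d\mu(y).
\]
Integrating against $\pi$ and using (\ref{eq:cert}) proves the first claim.

Now let $0<t<\Psi$. Choose $\tau>0$ with $t+\tau(1+2t/\Delta)<\Psi$, and a $\tau$-net $T$ containing $u$ and $v$. We claim that
\begin{equation}\label{eq:onT}
\max_{z\in T}F_\mu(z)>t\qquad\text{for every }\mu.
\end{equation}
If not, then $\mu(U)\Delta\le F_\mu(u)+F_\mu(v)\le2t$. When $\rho(x,z)\le\tau$ we have $B_r(z)\subseteq B_{r+\tau}(x)$, so $F_\mu(x)\le F_\mu(z)+\tau(1+\mu(U))$. Thus $\sup_DF_\mu<\Psi$, which is impossible.

Let $\mathcal C$ be the set of $(\xi,\zeta)\in\R^T\times\R^T$ for which there are a finitely supported measure $\mu$ on $U$ and measures $\nu_z\le K\mu$ with
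\[
\xi_z\ge\int\rho(z,y)\,d(\mu+\nu_z)(y),\qquad\zeta_z\le\nu_z(U)\qquad(z\in T).
\]
This is a convex cone. If $\zeta_z=1$, then $\nu_z(U\setminus B_r(z))\ge(1-K\mu(B_r(z)))_+$ for every $r$, and so $\xi_z\ge F_\mu(z)$. By (\ref{eq:onT}), the point $(t\mathbf1,\mathbf1)$ is not in $\mathcal C$. Separating it from $\mathcal C$ gives $(p,q)\ne0$ with
\[
p\cdot\xi-q\cdot\zeta\ \ge\ 0\ \ge\ t\sum_zp_z-\sum_zq_z\qquad\text{for all }(\xi,\zeta)\in\mathcal C.
\]
We may increase $\xi$ and decrease $\zeta$ without leaving $\mathcal C$, so $p,q\ge0$. Let $\mu$ be the unit mass at $y\in U$, and take $\nu_z=K\mu$ if $q_z>p_z\rho(z,y)$ and $\nu_z=0$ otherwise. We obtain
\begin{equation}\label{eq:pq}
K\sum_z\bigl(q_z-p_z\rho(z,y)\bigr)_+\le\sum_zp_z\rho(z,y).
\end{equation}
If $p=0$, this forces $q=0$. We may therefore scale so that $\sum_zp_z=1$, and then $\sum_zq_z\ge t$. For $\theta>0$, inequality (\ref{eq:pq}) remains true with $p_z+\theta$ in place of $p_z$. Hence $\pi(\{z\})=(p_z+\theta)/(1+\theta|T|)$ and $a(z)=q_z/(p_z+\theta)$ define a finite certificate of value at least $t/(1+\theta|T|)$. Let $\theta\to0$ and $t\to\Psi$.
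\end{proof}

The following variant allows $\Gamma$ to be computed exactly on symmetric spaces. Symmetry is used in related ways in \cite{AFT,NPL}.

\begin{lemma}\label{lem:hom}
Let $\pi$ be a probability measure on $D$ and let $a\ge0$ be a number such that
\begin{equation}\label{eq:expectile}
K\int(a-\rho(x,y))_+\,d\pi(x)\le\int(\rho(x,y)-a)_+\,d\pi(x)\qquad\text{for all }y\in U.
\end{equation}
Then $\Gamma\ge a$. If $U=D$ and the isometries preserving $\pi$ act transitively on $D$, then $\Gamma$ is the unique $a$ for which (\ref{eq:expectile}) is an equality.
\end{lemma}
\begin{proof}
If $\mu\le P_x\le K\mu$, then
\[
\E-a\ge\int\bigl[(\rho(x,y)-a)_+-K(a-\rho(x,y))_+\bigr]\,d\mu(y)
\]
for each $x$. Integrating against $\pi$ and using Lemma~\ref{lem:pure} gives $\Gamma\ge a$.

In the transitive case, neither side of (\ref{eq:expectile}) depends on $y$. Their difference is continuous and strictly monotone in $a$, and changes sign on $[0,\Delta]$. At its zero, let $P_x$ have $\pi$-density $cK$ on $B_a(x)$ and $c$ elsewhere. The normalising constant $c$ does not depend on $x$, so the family is pure. Equality in (\ref{eq:expectile}) says that its error is $a$.
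\end{proof}

\section{Accuracy under Relaxed Differential Privacy}\label{sec:acc}
When $\delta>0$, the measures $P_x$ need not have any common part. They do, however, overlap in pairs. In the next three results, $\{P_x\}$ is a private one-row sanitisation with finite error $\E$, and we put
\[
Q_x=\frac{P_x}{1-\delta},\qquad\eta=\frac{\E}{1-\delta},\qquad\text{so that}\quad\int\rho(x,y)\,dQ_x(y)\le\eta.
\]

\begin{lemma}\label{lem:overlap}
For all $x,x'\in D$ there is a probability measure $\nu_{x,x'}$ on $U$ with $\nu_{x,x'}\le Q_x$ and $\nu_{x,x'}\le KQ_{x'}$.
\end{lemma}
\begin{proof}
Let $f,f'$ be the densities of $P_x,P_{x'}$ with respect to $P_x+P_{x'}$, and let $A=\{f>Kf'\}$. The measure with density $\min\{f,Kf'\}$ has mass $1-P_x(A)+KP_{x'}(A)\ge1-\delta$. Normalise it.
\end{proof}

As a first application, we refine the packing argument of \cite{HT,HLM}.

\begin{proposition}\label{pro:pack}
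Let $z_0,\dots,z_m\in D$ and $\ell_j=\rho(z_0,z_j)$. Suppose that $0<r_j\le\ell_j$ and that the balls $B_{r_j}(z_j)$, $1\le j\le m$, are disjoint. Then
\[
\E\ge(1-\delta)\frac{\sum_{j=1}^m\ell_j}{e^\e+\sum_{j=1}^m\ell_j/r_j}.
\]
\end{proposition}
\begin{proof}
For each $y\in U$, we have $\rho(z_0,y)\ge\sum_{j\ge1}\ell_j(1-\rho(z_j,y)/r_j)_+$. Indeed, at most one term is non-zero, and that term is at most $\ell_j-\rho(z_j,y)$. Integrate against $KQ_{z_0}$, which dominates each $\nu_{z_j,z_0}$. This gives $K\eta\ge\sum_{j\ge1}\ell_j(1-\eta/r_j)$, which rearranges to the claim.
\end{proof}

With $z_0=u$, $z_1=v$ and $r_1=\Delta$, we get $\E\ge(1-\delta)\Delta/(1+e^\e)$, which is twice the first bound in (\ref{eq:HLM}). In particular, $\eta$ and $\Gamma$ are positive. With $U=D$ and $r_j=\kappa$, we get the second bound with $\sum_j\ell_j/\kappa\ge m$ in place of $m$.

Disjoint balls do not in general give the correct constant. We now show that every finite certificate for the pure problem yields a lower bound for the relaxed problem, with little loss.

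\begin{lemma}\label{lem:key}
If there is a finite certificate of value $\Lambda>0$, then $\dfrac1\eta\le\dfrac1\Lambda+\dfrac{20}\Delta$.
\end{lemma}
\begin{proof}
We may assume that $\eta<\Lambda$ and $\eta<\Delta/2$, as otherwise the claim is immediate. Let the certificate give mass $p_i$ to $z_i$, and write $a_i=a(z_i)$ and $Q_i=Q_{z_i}$. Define functions on $U$ by
\[
s_i=\rho(z_i,\cdot),\qquad t_i=(a_i-s_i)_+,\qquad g_i=(s_i-a_i)_+,\qquad Z=\Lambda+\sum_jp_jg_j.
\]
These are $1$-Lipschitz, and $Z\ge\Lambda>0$. Since $s_j\le a_j+g_j$, condition (\ref{eq:cert}) gives
\begin{equation}\label{eq:tz}
K\sum_ip_it_i\le Z\quad\text{on }U.
\end{equation}
Put $Z_i=Z(z_i)+\eta$. Choose $z_i^*\in\{u,v\}$ with $\rho(z_i,z_i^*)\ge\Delta/2$, and write $\nu_{ij}=\nu_{z_i,z_j}$ and $\nu_i=\nu_{z_i,z_i^*}$. These probability measures are dominated by $Q_i$, so $s_i$ has mean at most $\eta$ under each of them.

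We would like to compare $z_i$ with $z_j$ using the weight $p_jg_j(y)/Z(y)$. Weights that depend on the output $y$ are not available when $\delta>0$. We shall use fixed weights in their place, and make up the shortfall by comparing $z_i$ with $z_i^*$.

\emph{Step 1: the comparison with $z_i^*$.} We claim that
\begin{equation}\label{eq:S}
S:=\sum_i\frac{p_i}{Z_i}\int t_i\,d\nu_i\le\frac{4\eta}{\Delta-2\eta}.
\end{equation}
Define a measure $\xi$ by $d\xi=\rho(u,\cdot)\,dQ_u+\rho(v,\cdot)\,dQ_v$, so that $\xi(U)\le2\eta$. The function
\[
\chi_i(s)=\frac{\Delta/2-s}{Z(z_i)+s}
\]
is bounded, convex and decreasing on $[0,\infty)$. Since $\rho(z_i^*,\cdot)\ge(\Delta/2-s_i)_+$ and $Z\le Z(z_i)+s_i$, we have $\chi_i(s_i)\le\rho(z_i^*,\cdot)/Z$. Jensen's inequality gives $\int\chi_i(s_i)\,d\nu_i\ge\chi_i(\eta)$. As $t_i$ is also a non-increasing function of $s_i$, Chebyshev's association inequality and the bound $\nu_i\le KQ_{z_i^*}$ give
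\[
\frac{\Delta/2-\eta}{Z_i}\int t_i\,d\nu_i\le\int t_i\,\chi_i(s_i)\,d\nu_i\le\int\frac{Kt_i}{Z}\,d\xi.
\]
Multiply by $p_i$ and sum. By (\ref{eq:tz}), the right side sums to at most $2\eta$, which proves (\ref{eq:S}).

\emph{Step 2: the weights.} Put
\[
G_{ij}=(g_j(z_i)-\eta)_+,\qquad w_{ij}=\frac{p_jG_{ij}}{Z_i},\qquad w_i=1-\sum_jw_{ij}.
\]
The sum $\sum_jp_jG_{ij}$ lies between $Z(z_i)-\Lambda-\eta$ and $Z(z_i)-\Lambda$. Therefore
\begin{equation}\label{eq:wi}
0\le w_i\le\frac{\Lambda+2\eta}{Z_i}.
\end{equation}
Let $\sigma_i=(s_i-\eta)_+$. The Lipschitz property gives $g_j\ge G_{ij}-\sigma_i$ and $Z\le Z_i+\sigma_i$. Since $g_j\ge0$, it follows that
\[
\frac{G_{ij}}{Z_i}-\frac{g_j}{Z}\le\frac{G_{ij}}{Z_i}-\frac{G_{ij}-\sigma_i}{Z_i+\sigma_i}
=\frac{\sigma_i(Z_i+G_{ij})}{Z_i(Z_i+\sigma_i)}\le\Bigl(1+\frac{G_{ij}}{Z_i}\Bigr)\frac{\sigma_i}{Z_i}.
\]
Thus, at every point of $U$,
\begin{equation}\label{eq:wij}
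w_{ij}\le\frac{p_jg_j}{Z}+(p_j+w_{ij})\frac{\sigma_i}{Z_i}.
\end{equation}
As $\sigma_i$ vanishes unless $s_i>\eta$, we have $t_i\sigma_i\le(a_i-\eta)_+s_i$. Also $(a_i-\eta)_+\le\int t_i\,d\nu_i$ by Jensen's inequality. Hence $\int t_i\sigma_i\,d\nu_{ij}\le\eta\int t_i\,d\nu_i$. Now multiply (\ref{eq:wij}) by $t_i$, integrate against $\nu_{ij}$ and sum over $j$. Using $\nu_{ij}\le KQ_j$ and $\sum_j(p_j+w_{ij})\le2$, we obtain
\begin{equation}\label{eq:step2}
\sum_jw_{ij}\int t_i\,d\nu_{ij}\le\sum_jp_j\int\frac{Kt_i}{Z}\,g_j\,dQ_j+\frac{2\eta}{Z_i}\int t_i\,d\nu_i.
\end{equation}

\emph{Step 3: summation.} The measure $\sum_jw_{ij}\nu_{ij}+w_i\nu_i$ is a probability measure dominated by $Q_i$. Integrate the identity $a_i=\min\{a_i,s_i\}+t_i$ against it. By (\ref{eq:wi}) and (\ref{eq:step2}),
\[
a_i\le\int\min\{a_i,s_i\}\,dQ_i+\sum_jp_j\int\frac{Kt_i}{Z}\,g_j\,dQ_j+\frac{\Lambda+4\eta}{Z_i}\int t_i\,d\nu_i.
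\]
Multiply by $p_i$, sum over $i$ and apply (\ref{eq:tz}) to the middle term. Since $\min\{a_i,s_i\}+g_i=s_i$, we get
\[
\Lambda\le\sum_ip_i\int s_i\,dQ_i+(\Lambda+4\eta)S\le\eta+\frac{4\eta(\Lambda+4\eta)}{\Delta-2\eta}.
\]
Therefore $(\Lambda-\eta)\Delta\le6\eta\Lambda+14\eta^2\le20\eta\Lambda$. Divide by $\eta\Lambda\Delta$.
\end{proof}

We can now prove the main result.

\begin{theorem}[Optimal Error]\label{th:main}
Let $D$ be a compact subset of a metric space $U$, with diameter $\Delta>0$. For all $\e\ge0$, $0\le\delta<1$ and $n\ge1$,
\begin{equation}\label{eq:chain}
\frac1\Psi\le\frac1\Gamma\le\frac{1-\delta}{\E^*_n(\e,\delta)}\le\frac1\Psi+\frac{20}\Delta.
\end{equation}
In particular,
\[
\frac{(1-\delta)\Gamma}{1+20\Gamma/\Delta}\le\E^*_n(\e,\delta)\le(1-\delta)\Gamma,
\]
and $\E_n^*(\e,\delta)/((1-\delta)\Gamma)\to1$ as $\e\to\infty$, uniformly in $\delta$ and $n$.
\end{theorem}
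\begin{proof}
By Proposition~\ref{pro:tensor}, we may take $n=1$. The first inequality in (\ref{eq:chain}) is part of (\ref{eq:net}), and the second follows from (\ref{eq:mix}) and Lemma~\ref{lem:pure}. For the third, apply Lemma~\ref{lem:key} to sanitisations whose errors tend to $\E^*(\e,\delta)$ and to finite certificates whose values tend to $\Psi$. Such certificates exist by Lemma~\ref{lem:dual}. The remaining claims follow from $1/\Psi\le1/\Gamma$ and $\Gamma\to0$.
\end{proof}

One might expect $\E^*(\e,\delta)=(1-\delta)\Gamma$ to hold exactly. We next show that it can fail, and that the term $20/\Delta$ has the right order.

\begin{proposition}\label{pro:sharp}
Let $0<\delta<1$ and $K\ge6/(1-\delta)^2$. There are metric spaces $D\subset U$, with $8$ and $16$ points, such that $\Gamma=2$, $\Delta=2+K/2$ and
\[
\frac{1-\delta}{\E^*(\e,\delta)}\ge\frac1\Gamma+\frac{\delta}{48\Delta}.
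\]
\end{proposition}
\begin{proof}
Let $U$ consist of two blocks, each with points $x_1,\dots,x_4,y_1,\dots,y_4$, and let $D$ consist of the eight $x$-points. Points in different blocks are at distance $\Delta=2+K/2$. Within a block, for $i\ne j$, put
\[
\rho(x_i,x_j)=\rho(y_i,y_j)=2,\qquad\rho(x_i,y_i)=3,\qquad\rho(x_i,y_j)=b:=\frac43-\frac1{3K}.
\]
Every triangle within a block has side lengths $(2,2,2)$, $(2,b,b)$ or $(2,b,3)$. As $1\le b\le2$ and $\Delta\ge3$, this is a metric.

Take $\pi$ uniform on $D$ and $a=2$. Both sides of (\ref{eq:expectile}) equal $2K/8$ at an $x$-point and $(2K+1)/8$ at a $y$-point. Hence $\Gamma\ge2$. For an input $x=x_i$, define two probability measures by normalising the following weights.
\begin{itemize}
\item $P'_x$ gives weight $K$ to each $x$-point in the block of $x$, and weight $1$ to each $x$-point in the other block.
\item $P''_x$ gives weight $K$ to each $y_j$, $j\ne i$, in the block of $x$, weight $1/2$ to $y_i$ in that block, and weight $1$ to each $y$-point in the other block.
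\end{itemize}
Their errors are
\[
\frac{6K+4\Delta}{4K+4}=2\qquad\text{and}\qquad\frac{3Kb+3/2+4\Delta}{3K+9/2}=2-\frac1{6K+9}.
\]
The family $P'$ is pure, so $\Gamma=2$. Let $P_x$ be the mixture of the unit mass at $x$, $P'_x$ and $P''_x$, with weights $\delta$, $(1-\delta)^2$ and $\delta(1-\delta)$ respectively.

To check privacy, we find the points at which $P_x$ can exceed $KP_{x'}$. If $x$ and $x'$ are in different blocks, then $P'_x\le KP'_{x'}$ and, since $K\ge2$, also $P''_x\le KP''_{x'}$. The only such point is then $x$, and the excess there is at most $\delta$. Now let $x=x_i$ and $x'=x_j$ be distinct points of one block. We have
\[
KP_{x'}(\{x\})=\frac{(1-\delta)^2K^2}{4K+4}\ge\frac{(1-\delta)^2K}{6}\ge1.
\]
So the only such point is $y_j$ in that block, and $P_x(\{y_j\})\le\delta$. Thus $\{P_x\}$ is private. Its error is $(1-\delta)(2-\delta/(6K+9))$, and so
\[
\frac{1-\delta}{\E^*(\e,\delta)}-\frac12\ge\frac{\delta}{4(6K+9)}\ge\frac{\delta}{48\Delta}.\qedhere
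\]
\end{proof}

\subsection{Examples}

\begin{example}
Let $U=D$ be a circle with the arc length metric, representing directions or times of day. The distance from a fixed point to a uniform point is uniform on $[0,\Delta]$. Lemma~\ref{lem:hom} gives $K\Gamma^2=(\Delta-\Gamma)^2$, that is, $\Gamma=\Delta/(e^{\e/2}+1)$; compare \cite{ZMH}. By Theorem~\ref{th:main}, for all $\e$ and $\delta$,
\[
\frac{(1-\delta)\Delta}{e^{\e/2}+21}\le\E^*(\e,\delta)\le\frac{(1-\delta)\Delta}{e^{\e/2}+1}.
\]
\end{example}

\begin{example}
Let $U=D$ be the collection of subsets of a list of $q$ items, with the size of the symmetric difference as the metric. This is the model for set-valued data in Example 1 of \cite{HLM}. Here $\Delta=q$. If $W$ is binomial with parameters $q$ and $1/2$, then $\Gamma$ is the solution of $e^\e\,\Ex(\Gamma-W)_+=\Ex(W-\Gamma)_+$. In statistical terms, it is the expectile \cite{NP} of $W$ at level $1/(1+e^\e)$.
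\end{example}

\section{Numerical Data}\label{sec:num}
Now let $U=\R^k$ with any norm, and let $\omega$ be the volume of the unit ball. For a probability measure $\pi$ on $D$, let $f_\pi$ be the density of its absolutely continuous part, and put $V_\pi(y)=\int\rho(x,y)\,d\pi(x)$. Define
\begin{equation}\label{eq:CD}
C(D)=\gamma\,\sup_\pi\int_Df_\pi(x)^{\frac k{k+1}}\,V_\pi(x)^{\frac1{k+1}}\,dx,
\qquad\gamma=\Bigl(\frac{k+1}\omega\Bigr)^{\frac1{k+1}}.
\end{equation}
By H\"older's inequality, $\int_Df_\pi^{k/(k+1)}\le\vol(D)^{1/(k+1)}$. Hence $C(D)$ is finite, and it is positive exactly when $\vol(D)>0$. The formula resembles Zador's theorem in quantisation theory \cite{GL}. The additional factor $V_\pi$ arises because an output placed near one record must sometimes be produced from distant records too.

\begin{theorem}\label{th:Rk}
For every compact $D\subset\R^k$ with at least two points,
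\[
\lim_{\e\to\infty}\frac{e^{\e/(k+1)}\,\E^*(\e,\delta)}{1-\delta}=C(D),
\]
uniformly in $0\le\delta<1$.
\end{theorem}
\begin{proof}
Put $h=K^{-1/(k+1)}$. By (\ref{eq:chain}) and the fact that $\Psi\to0$, it is enough to show that $\Psi/h\to C(D)$ as $h\to0$.

\emph{Lower bound.} Fix $\pi$ with a non-zero absolutely continuous part. Then $V_\pi$ is positive and $1$-Lipschitz. By Lusin's theorem and inner regularity, there is a compact set $D_0\subseteq D$ on which $f_\pi$ is continuous and positive, which carries none of the singular part of $\pi$, and which accounts for an arbitrarily large fraction of the integral in (\ref{eq:CD}). Fix $0<\theta<1$. Put
\[
a=\theta h\gamma\,(V_\pi/f_\pi)^{1/(k+1)}\ \text{ on }D_0,\qquad a=0\ \text{ elsewhere}.
\]
Suppose that the left side of (\ref{eq:cert}) is non-zero at $y$. The points that contribute to it lie in $D_0$ and within distance $O(h)$ of $y$. Let $x_0$ be one of them. We have $\int_{\R^k}(r-\rho(x,y))_+\,dx=\omega r^{k+1}/(k+1)$ for $r\ge0$. By uniform continuity on $D_0$, the left side of (\ref{eq:cert}) is therefore at most
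\[
(1+o(1))\,Kf_\pi(x_0)\frac{\omega\,a(x_0)^{k+1}}{k+1}=(1+o(1))\,\theta^{k+1}V_\pi(y),
\]
where $o(1)$ is uniform in $y$. Thus $(\pi,a)$ is a certificate for all small $h$, and Lemma~\ref{lem:dual} gives
\[
\liminf\frac\Psi h\ge\theta\gamma\int_{D_0}f_\pi^{k/(k+1)}V_\pi^{1/(k+1)}\,dx.
\]
Taking the supremum over $\theta$, $D_0$ and $\pi$ gives $\liminf\Psi/h\ge C(D)$.

\emph{Upper bound.} Let $D_1,\dots,D_m$ be the non-empty intersections of $D$ with the closed cubes of a grid whose cubes have diameter at most $\tau$. Choose $z_j\in D_j$. Given $g\in(0,\infty)^m$, put $a_j=h(\omega g_j)^{-1/k}$, and let $D_j^h$ be the closed $a_j$-neighbourhood of $D_j$ in $\R^k$. Since $D_j$ is compact, $\vol(D_j^h)\to\vol(D_j)$ as $h\to0$.

Let $\mu$ have Lebesgue density $h\sum_jg_j\mathbf1_{D_j^h}$. If $x\in D_i$ and $r\le a_i$, then $K\mu(B_r(x))\ge(r/a_i)^k$. So the second term of $F_\mu(x)$ is at most $ka_i/(k+1)$. The first term is at most $h\sum_jg_j\vol(D^h_j)(\rho(z_i,z_j)+2\tau+a_j)$. Consequently $\limsup\Psi/h\le\inf_g\max_iL_i(g)$, where
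\[
L_i(g)=\sum_jg_j\vol(D_j)\bigl(\rho(z_i,z_j)+2\tau\bigr)+\frac k{k+1}(\omega g_i)^{-1/k}.
\]
These functions are convex. Let $p$ be given by Theorem~\ref{th:minimax}, and put $v_j=\sum_ip_i\rho(z_i,z_j)+2\tau$. Taking the infimum over each $g_j$ separately,
\begin{align*}
\inf_g\max_iL_i(g)&=\sum_j\inf_{g_j>0}\Bigl[g_j\vol(D_j)v_j+\frac{k}{k+1}\,p_j(\omega g_j)^{-1/k}\Bigr]\\
&=\gamma\sum_jp_j^{k/(k+1)}\bigl(\vol(D_j)v_j\bigr)^{1/(k+1)}.
\end{align*}
Let $\pi$ spread mass $p_j$ uniformly over $D_j$, or place it at $z_j$ if $\vol(D_j)=0$. On a set $D_j$ of positive volume, $f_\pi=p_j/\vol(D_j)$ almost everywhere and $v_j\le V_\pi+4\tau$. The last expression is therefore at most
\[
\gamma\int_Df_\pi^{k/(k+1)}(V_\pi+4\tau)^{1/(k+1)}\,dx\le C(D)+\gamma\bigl(4\tau\vol(D)\bigr)^{1/(k+1)}.
\]
Let $\tau\to0$.
\end{proof}

For an interval, the supremum in (\ref{eq:CD}) can be evaluated.

\begin{proposition}\label{pro:interval}
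Let $G(t)=\int_0^te^{-s^2/2}\,ds$. For the usual metric on $\R$,
\[
C([0,1])=c_*:=\frac1{\sqrt8}\,\min_{t>0}\Bigl(t+\frac{G'(t)}{G(t)}\Bigr)\approx0.600.
\]
\end{proposition}
\begin{proof}
Here $\gamma=1$, and we may take $D=[-1/2,1/2]$. The function being minimised tends to infinity at both ends of $(0,\infty)$. Let $T$ be a minimiser and put $b=G'(T)/G(T)$. The vanishing of the derivative gives $b(T+b)=1$. Parametrise $D$ by $x(t)=G(t)/(2G(T))$ for $|t|\le T$. Then $x''=-tx'$ and $x'(T)=b/2$.

Define $g$ on $D$ by $g(x(t))=1/(\sqrt8\,x'(t))$. At $x=x(t)$,
\[
\int_D|x-y|\,g(y)\,dy+\frac1{4g(x)}=\frac1{\sqrt8}\Bigl(\int_{-T}^T|x(t)-x(s)|\,ds+2x'(t)\Bigr).
\]
The bracket has derivative $2tx'+2x''=0$, and it equals $T+b$ at $t=T$. So the left side is identically $c_*$. Integrating it against any probability measure $\pi$ on $D$ gives the second inequality in
\begin{equation}\label{eq:amgm}
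\int_D\sqrt{f_\pi V_\pi}\,dx\le\int_D\Bigl(gV_\pi+\frac{f_\pi}{4g}\Bigr)dx\le c_*.
\end{equation}
Both inequalities are equalities if $\pi$ is absolutely continuous and $f_\pi=4g^2V_\pi$.

To find such a $\pi$, put $\Pi(t)=bG(t)/G'(t)$. This function is odd and increasing, with $\Pi(T)=1$ and $\Pi'=b+t\Pi$. Let $\pi$ have distribution function $(1+\Pi(t))/2$ at $x(t)$. Then $f_\pi=\Pi'/(2x')$, and
\[
\frac{d}{dt}V_\pi(x(t))=\Pi x'=(x'\Pi')'.
\]
By symmetry, $V_\pi(x(T))=1/2=b(b+T)/2=x'(T)\Pi'(T)$. Hence $V_\pi=x'\Pi'$ throughout, and $4g^2V_\pi=\Pi'/(2x')=f_\pi$, as required.
\end{proof}

\begin{corollary}
Let $D$ be a compact connected subset of any metric space $U$. Then, as $\e\to\infty$,
\[
\E^*(\e,\delta)\ge(1-\delta)(c_*-o(1))\diam(D)\,e^{-\e/2},
\]
where $o(1)$ depends only on $\e$. The constant $c_*$ cannot be increased.
\end{corollary}
\begin{proof}
The map $\rho(u,\cdot):U\to\R$ is $1$-Lipschitz and takes $D$ onto $[0,\Delta]$. For each $t\in[0,\Delta]$, choose a preimage in $D$, apply a given private sanitisation to it, and map the output to $\R$. This defines a private sanitisation of $[0,\Delta]$ whose error is no larger. Rescale, and apply Theorem~\ref{th:Rk} and Proposition~\ref{pro:interval}. The same two results show that intervals attain the constant.
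\end{proof}

\section{Other Database Metrics}\label{sec:norm}
It is noted in \cite{HLM} that error bounds for whole databases will depend on the metric chosen on $U^n$. We now determine this dependence for the metrics
\[
\rho_n(\md,\my)=\bigl\|\bigl(\rho(d_1,y_1),\dots,\rho(d_n,y_n)\bigr)\bigr\|,
\]
where $\|\cdot\|$ is a symmetric norm on $\R^n$, that is, one invariant under permutations and sign changes of the coordinates. Such a norm is non-decreasing in the absolute value of each coordinate. The space $U$ is again arbitrary, and we write $\E^*_{\|\cdot\|}(\e,\delta)$ for the optimal error.

For $j=0,\dots,n$, let $\phi(j)$ be the norm of a vector with $j$ ones and $n-j$ zeros. Extend $\phi$ linearly between consecutive integers, and put $\phi(t)=\phi(n)$ for $t\ge n$.

\begin{lemma}\label{lem:phi}
The function $\phi$ is non-decreasing, and $\phi(t)/t$ is non-increasing. For each $s>0$ there is a function $\psi:\{0,1,2,\dots\}\to[0,1]$ such that
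\begin{equation}\label{eq:psi}
1-\psi(j)\le\frac{\phi(j)}{\phi(s)},\qquad\frac{(j+1)\psi(j)}s\le\frac{\phi(j+1)}{\phi(s)}\qquad(j\ge0).
\end{equation}
\end{lemma}
\begin{proof}
The first claim follows from monotonicity of the norm. For $1\le j<n$, a vector with $j+1$ ones is $1/j$ times a sum of $j+1$ vectors with $j$ ones. So $j\phi(j+1)\le(j+1)\phi(j)$. Each linear piece of $\phi$ therefore has a non-negative intercept, which proves the second claim.

Put
\[
\psi(j)=\min\Bigl\{1,\frac{s\,\phi(j+1)}{(j+1)\phi(s)}\Bigr\}.
\]
The second inequality in (\ref{eq:psi}) is immediate. For the first, note that $\psi(j)=1$ if $j=0$ or $j+1\le s$, and that $\phi(j)/\phi(s)\ge1$ if $j\ge s$. In the remaining case, $1\le j<s<j+1$, and
\[
1-\psi(j)\le1-\frac{s}{j+1}\le\frac1{j+1}\le\frac js\le\frac{\phi(j)}{\phi(s)}.\qedhere
\]
\end{proof}

Let $R_N$ be the least $\tau$ for which $D$ has a $\tau$-net with at most $N$ points.

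\begin{theorem}\label{th:norm}
For every compact $D$, every symmetric norm on $\R^n$, and all $\e\ge0$ and $0\le\delta<1$,
\[
\frac{1-\delta}{40}\,H\le\E^*_{\|\cdot\|}(\e,\delta)\le3(1-\delta)H,
\qquad H=\inf_{N\ge1}\max\bigl\{R_N\,\phi(n),\;\Delta\,\phi(nNe^{-\e})\bigr\}.
\]
\end{theorem}
\begin{proof}
Write $\alpha_N=R_N\phi(n)$ and $\beta_N=\Delta\phi(nN/K)$.

\emph{Upper bound.} Round each row to an $R_N$-net with at most $N$ points. Then apply randomised response \cite{Warner} independently to each row, giving weight $K$ to the rounded value and weight $1$ to each other net point. This sanitisation is pure by Theorem~\ref{th:HLM}. The number $J$ of rows changed at the second stage has mean at most $s=nN/K$, and the distance from the input to the output is at most $\alpha_N+\Delta\phi(J)$. By Lemma~\ref{lem:phi}, $\phi(J)\le(1+J/s)\phi(s)$. The error is therefore at most $\alpha_N+2\beta_N$. Now use (\ref{eq:mix}).

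\emph{Lower bound.} Since $\alpha_N\to0$ and $\beta_N\ge\beta_1>0$, there is a least $N\ge1$ with $\alpha_N\le\beta_N$. Put $R_0=\Delta$. Then $R_{N-1}>0$ and
\begin{equation}\label{eq:H}
H\le\min\{\alpha_{N-1},\beta_N\},
\end{equation}
because $\alpha_{N-1}>\beta_{N-1}$ if $N\ge2$, while $\beta_1\le\alpha_0$.

Choosing points greedily gives $N$ points of $D$ at mutual distance at least $R_{N-1}$. After interchanging $u$ and $v$ if necessary, some $M\ge N/2$ of them, say $z_1,\dots,z_M$, are at distance at least $\Delta/2$ from $u$. Put $r=R_{N-1}/4\le\Delta/4$. The balls $B_r(z_j)$ are disjoint, and their union $B$ is at distance at least $\Delta/4$ from $u$. Let $s=nM/K$, so that $\Delta\phi(s)\ge\beta_N/2$, and take $\psi$ from Lemma~\ref{lem:phi}.

Let $\{P_\md\}$ be private with error $\E$. Choose the rows of $\md$ independently, each equal to $u$ with probability $1/2$ and to each $z_j$ with probability $1/(2M)$. Then draw $\my$ from $P_\md$. We count two kinds of mistake:
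\[
I=\#\{i:d_i\ne u,\ \rho(d_i,y_i)\ge r\},\qquad J=\#\{i:d_i=u,\ y_i\in B\}.
\]
The distance $\rho_n(\md,\my)$ is at least $r\phi(I)$ and at least $\Delta\phi(J)/4$. Since $I/n\le\phi(I)/\phi(n)$,
\begin{equation}\label{eq:IJ}
\frac{\Ex I}n\le\frac{4\E}{\alpha_{N-1}},\qquad\frac{\Ex\phi(J)}{\phi(s)}\le\frac{8\E}{\beta_N}.
\end{equation}

Fix $i$ and all rows of $\md$ other than row $i$. Let $J_i=\#\{l\ne i:d_l=u,\ y_l\in B\}$. This is a function of $\my$ that does not involve $d_i$. Apply (\ref{eq:DP}) to the function $\mathbf1\{y_i\in B_r(z_j)\}\psi(J_i)$, for the neighbouring databases with $d_i=z_j$ and $d_i=u$. Writing $\Ex_{z_j}$ and $\Ex_u$ for the corresponding expectations, we get
\[
1-\delta\le\Ex_{z_j}\bigl[\mathbf1\{y_i\notin B_r(z_j)\}+1-\psi(J_i)\bigr]+K\,\Ex_u\bigl[\mathbf1\{y_i\in B_r(z_j)\}\psi(J_i)\bigr].
\]
Multiply by $1/(2M)$, sum over $j$, and average over the other rows and over $i$. We have $J_i=J$ when $d_i\ne u$, and $J_i=J-1$ when $d_i=u$ and $y_i\in B$. Reading $J\psi(J-1)$ as $0$ when $J=0$, we obtain
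\[
\frac{1-\delta}2\le\Ex\Bigl[\frac In+1-\psi(J)+\frac{J\psi(J-1)}s\Bigr]\le\frac{\Ex I}n+\frac{2\,\Ex\phi(J)}{\phi(s)}\le\frac{20\E}H,
\]
where we used (\ref{eq:psi}), then (\ref{eq:IJ}) and (\ref{eq:H}).
\end{proof}

\subsection{Examples}

\begin{example}
Let $D=[0,1]^k$ with the Euclidean metric, and combine the rows by the $\ell_p$ norm, $1\le p\le\infty$. Then $R_N$ is of order $N^{-1/k}$, and $\phi(t)$ is within a factor $2$ of $\min\{t,t^{1/p},n^{1/p}\}$. Balancing the two terms in $H$ for each branch of this minimum shows that the optimal error is
\[
(1-\delta)\,n^{1/p}\min\Bigl\{e^{-\e/(k+p)},\ \bigl(n^{1-1/p}e^{-\e}\bigr)^{1/(k+1)}\Bigr\},
\]
up to factors depending only on $k$. For $p>1$, the rate of decay in $\e$ thus depends on the size of the database.
\end{example}

\begin{example}
As a model of functional data, let $D$ be the set of $1$-Lipschitz functions from $[0,1]$ to $[0,1]$, inside $U=C([0,1])$ with the supremum norm. Here $R_N$ is of order $1/\log(2N)$ \cite{KT}. Take $n=1$. If $N\le e^\e$, the first term in $H$ is at least a constant times $1/(1+\e)$, and otherwise the second term equals $1$. The choice $N=\lceil e^{\e/2}\rceil$ gives a matching upper bound. So $\E^*(\e,\delta)$ is of order $(1-\delta)/(1+\e)$, whereas (\ref{eq:HLM}) gives only a bound of order $(1-\delta)e^{-\e}$.
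\end{example}

\section{Concluding Remarks}\label{sec:conc}
We have shown that, on every compact metric space, passing from $(\e,0)$ to {\ab}-differential privacy multiplies the optimal error by $1-\delta$, up to a relative correction of order $\Gamma/\Delta$, and that a correction of this order can occur. This gives an asymptotically exact formula for the error on every such space, and the leading constant for numerical data. For databases measured in a symmetric norm, covering radii determine the error up to absolute constants.

Some questions remain. We have not found the best constant in Theorem~\ref{th:main}, so for bounded $\e$ and $\delta>0$ it determines the error only up to a bounded factor, at most $21$. The example in Proposition~\ref{pro:sharp} uses outputs outside $D$, and we do not know for which spaces the identity $\E^*(\e,\delta)=(1-\delta)\Gamma$ holds exactly. It would also be interesting to obtain leading constants in the setting of Theorem~\ref{th:norm}.

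\end{document}
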